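\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Far}{Far}

\title{Coresets for Projective Clustering with Optimal Distortion\\ and Fractional Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $L_\infty$ coreset for $(j,k)$-projective clustering preserves the maximum distance from a point set to every union of $k$ flats of dimension $j$. For subsets of $\{-\Delta,\ldots,\Delta\}^d$, the best published size bound is $(8j^3\log(d\Delta))^{O(jk)}$, with a distortion that grows with $j$. We reduce the distortion to $\sqrt2+\eps$, which is optimal for coresets of size subexponential in $d$. At the same time, for fixed $j\ge2$ and $k$, we reduce the exponent of $\log(d\Delta)$ to $k-1+o(1)$ when $k\le j$, and to
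\[k-\lfloor k/j\rfloor-\frac{k\bmod j}{j-1}+o(1)\]
when $k>j$. We prove matching lower bounds whenever $k\le j$ or $k\equiv0,-1,-2\pmod j$, and hence for every $k$ when $j\in\{2,3\}$. In the other cases our exponents differ by less than $1/2$. The optimal exponent need not be an integer: for four flats of dimension three it is $5/2$.
\end{abstract}

\section{INTRODUCTION}
A coreset is a small part of a data set that can stand in for the whole set on every query from a fixed family. This paper asks how small and how accurate a coreset for projective clustering can be.

In $(j,k)$-projective clustering, a \emph{query} $\calF$ is a union of $k$ flats of dimension $j$ in $\R^d$. The $L_\infty$ objective is $\cost(P,\calF)=\max_{p\in P}\dist(p,\calF)$. It includes $k$-center ($j=0$), covering by cylinders ($j=1$) and covering by slabs ($j=d-1$). A set $D\subseteq P$ is an \emph{$L_\infty$ $\xi$-coreset} if
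\[\cost(P,\calF)\le\xi\cdot\cost(D,\calF)\qquad\text{for every query }\calF.\]
We call $\xi$ the \emph{distortion}. Such coresets are also the standard route to coresets for sums of distances.

\subsection{Related Work}
\citet{HP04} showed that arbitrary real inputs have no small coresets, already for two slabs in $\R^3$. For inputs in $\{-\Delta,\ldots,\Delta\}^d$, \citet{EV05} obtained distortion $1+\eps$ with $(\eps^{-1}\log\Delta)^{f(d,k)}$ points. \citet{VX12a} turned $L_\infty$ coresets into sensitivity bounds, and \citet{VX12b} removed $d$ from the exponent of those bounds by projecting onto an optimal solution; see also \citet{FSS20}.

The closest result to ours is the main theorem of \citet{TWZBF22}, which states an $L_\infty$ coreset of size $(8j^3\log(d\Delta))^{O(jk)}$. Its distortion depends on $j$, and is $4j^{1.5}$ already in the base case $k=1$. (The size recurrence in that paper, $f(k)\le(O(j\log(d\Delta))f(k-1))^{j+1}$, unrolls to an exponent that is exponential in $k$. We compare with the stated bound and do not use it.) For a single subspace, \citet{EKMWZ24} gave streaming coresets with size $O(j)$ and distortion $O(\sqrt j)$, up to factors polylogarithmic in the input size and condition number.

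The threshold $\sqrt2$ is known for farthest-point queries, that is, for $j=0$ and $k=1$ \citep{GIV01,AS15}. \citet{KLN26} bounded coresets for farthest-point and $k$-center queries in planar metrics through \emph{comatchings}, using linear programming and VC-dimension. Our first lemma adapts their reduction.

\subsection{Our Contributions}
Throughout, $2\le j<d$, $\Delta\ge2$ and $L=\log(d\Delta)$. (The cases $j<2$ embed into $j=2$ by adding coordinates.) Write $k=\kappa j+r$ with $0\le r<j$, and put
\[e(j,k)=\begin{cases}k-1&\text{if }k\le j,\\[2pt] k-\kappa-\dfrac r{j-1}&\text{if }k>j.\end{cases}\]

\begin{theorem}[Small $L_\infty$ coreset with distortion $\sqrt2+\eps$]\label{thm:main}
Let $\eps,\delta\in(0,1)$. Every $P\subseteq\{-\Delta,\ldots,\Delta\}^d$ has an $L_\infty$ $(\sqrt2+\eps)$-coreset for $(j,k)$-projective clustering of size at most
\[\min\left\{O_{j,k,\eps,\delta}\big(L^{e(j,k)+\delta}\big),\ (jL)^{O_\eps(jk)}\right\}.\]
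\end{theorem}

The first bound replaces the exponent $O(jk)$ by one that is less than $k$. The second bound is uniform in $j$ and $k$. It shows that for fixed $\eps$ the better distortion is always available at the size stated by \citet{TWZBF22}.

For the lower bound, put
\[e^-(j,k)=k-\lceil k/j\rceil+\begin{cases}\dfrac1{1+\big\lceil r/\lfloor(j-r)/2\rfloor\big\rceil}&\text{if $k>j$ and $1\le r\le j-2$,}\\[8pt]0&\text{otherwise.}\end{cases}\]

\begin{theorem}[Lower bounds]\label{thm:lower}
\emph{(i)} For every $1\le\xi<\sqrt2$ there is $P\subseteq\{-1,1\}^d$ whose $L_\infty$ $\xi$-coresets all have $\lfloor 2^{\Omega_\xi(d)}\rfloor$ points.
\emph{(ii)} For every $\xi\ge1$ there is $P\subseteq\{-\Delta,\ldots,\Delta\}^d$ whose $L_\infty$ $\xi$-coresets all have $\Omega_{j,k,\xi}\big((\log\Delta)^{e^-(j,k)}\big)$ points.
\end{theorem}

Table~\ref{tab} compares the two exponents. When $k>j$ and $1\le r\le j-2$, both lie strictly between $k-\kappa-1$ and $k-\kappa$, so the optimal size is not an integer power of $\log\Delta$. Theorem~\ref{thm:main} is an existence statement; we make no claim about running time.

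\begin{table}[ht]
\centering
\caption{The exponent of $\log\Delta$, for any constant distortion above $\sqrt2$ and $d\le\Delta^{O(1)}$.}\label{tab}
\smallskip
\begin{tabular}{l|c|c}
\hline
Range & Upper bound $e(j,k)$ & Lower bound $e^-(j,k)$\\ \hline
$k\le j$ & $k-1$ & matching\\
$j=2$, all $k$ & $\lfloor k/2\rfloor$ & matching\\
$j=3$, $k\ge3$ & $(k+\lfloor k/3\rfloor)/2$ & matching\\
$k>j$, $r\in\{0,j-2,j-1\}$ & $k-\kappa-r/(j-1)$ & matching\\
$k>j$, $1\le r\le j-3$ & $k-\kappa-r/(j-1)$ & greater than $e(j,k)-1/2$\\ \hline
\end{tabular}
\end{table}

\textbf{Overview.} We reduce to bounding a set in $\R^j$ in which every point has $k$ slabs, one of each \emph{color}, that miss it and cover almost all other points. As in \citet{EV05}, we pass to smaller and smaller subsets and remove dimensions from the colors. Their method pays a factor $\log\Delta$ for every dimension. We remove a dimension only when this costs a constant factor. When no such removal is possible, the slabs behave like orthants in at most $j$ logarithmic coordinates. We then shrink the set by a large constant factor, and charge this to a decrease in the number of scales that the colors can still distinguish. The worst charging rate occurs only while $j$ colors are one-dimensional, and the term $\lfloor k/j\rfloor$ limits how long that can last.

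\subsection{Preliminaries}
Logarithms have base two, $[n]=\{1,\ldots,n\}$, and $|u|$ is the sum of the entries of a nonnegative vector $u$. We fix a query $\calF^*$ that minimizes $\cost(P,\cdot)$ and call its cost $\opt$. A \emph{form} is a linear functional on $\R^{j+1}$. The first coordinate is the form $z_0$, and $\|y\|_X=\max_{x\in X}|y(x)|$.

\begin{definition}[Comatching]
A set $S\subseteq P$ is a \emph{$\theta$-comatching} if each $p\in S$ has a query $\calF_p$ such that $R_p:=\dist(p,\calF_p)=\cost(P,\calF_p)>0$, and $\dist(q,\calF_p)<\theta R_p$ for all $q\in S\setminus\{p\}$.
\end{definition}

\begin{lemma}\label{lem:grid}
If no element of $Z\subseteq[M]^m$ exceeds another in every coordinate, then $|Z|\le mM^{m-1}$.
\end{lemma}
\begin{proof}
The grid is covered by $mM^{m-1}$ lines of direction $(1,\ldots,1)$, and each meets $Z$ at most once.
\end{proof}

\section{$L_\infty$ CORESETS FOR PROJECTIVE CLUSTERING}
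Section~\ref{sec:reduce} reduces Theorem~\ref{thm:main} to a counting problem in dimension $j$. Section~\ref{sec:rank} proves the uniform bound, and Sections~\ref{sec:orthant}--\ref{sec:size} prove the bound with exponent $e(j,k)$.

\subsection{From Coresets to Slab Systems}\label{sec:reduce}
The next lemma follows the plan of \citet{KLN26}. A perceptron argument replaces the VC-dimension, which would cost a factor of $d$.

\begin{lemma}\label{lem:comatching}
Let $0<\eps<\theta\le1$, and let $\tau\ge1$ be an integer. If every $\theta$-comatching has at most $\tau$ points, then $P$ has an $L_\infty$ $(\theta-\eps)^{-1}$-coreset of size $\poly(j,k,1/\eps)\,\tau\log(2\tau)$.
\end{lemma}
\begin{proof}
Only queries of positive cost matter. Let $\Far_\theta(\calF)=\{q\in P:\dist(q,\calF)\ge\theta\cost(P,\calF)\}$. We claim that some distribution $\mu$ on $P$ gives each of these sets mass at least $1/(8\tau)$. If not, the minimax theorem gives a random query $\calF$ such that each point lies in $\Far_\theta(\calF)$ with probability less than $1/(8\tau)$. Draw $4\tau$ independent copies $\calF_a$, with farthest points $p_a$. With probability at least $1/2$, a given index $a$ satisfies $p_b\notin\Far_\theta(\calF_a)$ for all $b\ne a$. So some outcome has $2\tau$ such indices. Their points are distinct and form a $\theta$-comatching, a contradiction.

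Next, let $X$ be a list of $n\ge2$ points of $P$. We construct $n^{\poly(j,k,1/\eps)}$ sublists such that, for every $\calF$, one of them lies between $X\cap\Far_\theta(\calF)$ and $X\cap\Far_{\theta-\eps}(\calF)$. Let $V$ be the linear span of $\calF^*$, and write $q=q'+q''$ with $q'\in V$ and $q''\perp V$. Then $\|q''\|\le\opt$. Given $\calF$, take $m\le k(j+1)$ orthonormal vectors $v_a\perp V$ whose span together with $V$ contains $\calF$. For each flat $F$ of $\calF$,
\begin{equation}\label{eq:quad}
\dist(q,F)^2=\dist\Big(q'+\sum_a\zeta_av_a,\,F\Big)^2+\|q''\|^2-\sum_a\zeta_a^2,\qquad\zeta_a=\langle v_a,q''\rangle.
\end{equation}
Start with $\tilde v_a=0$. While some $q\in X$ has $|\langle v_a-\tilde v_a,q''\rangle|>\gamma\,\opt$, add $\pm\gamma q''/\opt$ to $\tilde v_a$, with the sign of this inner product. Each addition lowers $\|v_a-\tilde v_a\|^2$ by at least $\gamma^2$, so $\tilde v_a$ has at most $(2n+1)^{1/\gamma^2}$ possible final values.

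For a suitable $\gamma=1/\poly(j,k,1/\eps)$, replacing $\zeta_a$ by $\tilde\zeta_a=\langle\tilde v_a,q''\rangle$ changes \eqref{eq:quad} by at most $\frac{\eps^2}2\cost(P,\calF)^2$. Take the points of $X$ at which all $k$ modified expressions are at least $(\theta^2-\eps^2/2)\cost(P,\calF)^2$. This sublist has the required inclusions. Once the $\tilde v_a$ are fixed, it is defined by $k$ quadratic inequalities in the $O(jk)$ numbers $(q',\tilde\zeta,\|q''\|)$. Sauer's lemma therefore gives the claimed count.

We finish by double sampling \citep{HW87}. Draw lists $D,D'$ of $n\ge64\tau$ points each from $\mu$. If $D$ misses some $\Far_{\theta-\eps}(\calF)$, then with probability at least $1/2$ the list $D'$ has at least $n/(16\tau)$ entries in $\Far_\theta(\calF)$. In that case one of the sublists of $X=D\cup D'$ has at least $n/(16\tau)$ entries, all in $D'$. Given $X$, this has probability at most $(2n)^{\poly(j,k,1/\eps)}2^{-n/(16\tau)}$. That is less than $1/2$ for some $n$ of the stated size, so some $D$ meets every $\Far_{\theta-\eps}(\calF)$.
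\end{proof}

\begin{definition}[Slab system]
A \emph{system} with parameters $C\ge2$ and $\Psi\ge1$ is a finite set $S\subset\{z_0=1\}\subset\R^{j+1}$, any $j+1$ of whose points are linearly independent, with the following data.
\begin{itemize}
\item[(S1)] For each \emph{color} $i\in[k]$ there are a linear space $E_i$ of forms, a relation $G_i\subseteq S^2$, and forms $a_{p,i}\in E_i$ $(p\in S)$ with $|a_{p,i}(p)|\le C$. Every $(p,q)\in G_i$ satisfies
\[|a_{p,i}(q)|\le C\qquad\text{and}\qquad a_{p,i}(p)-a_{p,i}(q)\ge1/C.\]
\item[(S2)] There is an inclusion-monotone function $\psi$ from nonempty subsets of $S$ to $[0,\Psi]$ with the following property. For all $\eta>0$ and $X\subseteq S$ with $|X|\ge1/\eta$, either some $T\subseteq X$ with $|T|\ge\eta|X|$ has $\psi(T)\le\psi(X)-1$ (an \emph{$\eta$-drop}), or at most $6jk\eta|X|^2$ pairs of $X^2$ lie outside $\bigcup_iG_i$.
\end{itemize}
The \emph{rank} of color $i$ is $\dim E_i$. The system has \emph{height} $h\ge2$ if $\|a_{p,i}\|_S\le2^h$ for all $p,i$.
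\end{definition}

A subset of a system is a system, and a color of rank zero has $G_i=\emptyset$. To obtain a system we project onto an optimal flat, as in \citet{VX12b}. The function $\psi$ accounts for the discarded components, and this is where $\sqrt2$ enters.

\begin{lemma}\label{lem:system}
Let $\eps\in(0,1)$ and $\theta=(1-\eps)/\sqrt2$. A $\theta$-comatching of size $n$ yields a system of size at least $n/k$ with $C=4/\eps$, $\Psi=O(j/\eps^2)$ and height $O(jL)$.
\end{lemma}
\begin{proof}
Keep at least $n/k$ points that have the same nearest flat $F^*$ in $\calF^*$. Write each as $q=\pi q+w_q$, where $\pi$ is the projection onto $F^*$. Then $\|w_q\|\le\opt\le R_p$ for all $p,q$. Given $p$ and $i$, let $F$ be the $i$-th flat of $\calF_p$, let $\rho(x)$ be $x$ minus its projection onto $F$, and set
\[a(x)=a_{p,i}(x)=\langle\rho(p),\rho(x)\rangle/\|\rho(p)\|^2.\]
This affine function is $1/R_p$-Lipschitz, and satisfies $a(p)=1$ and $|a(x)|\le\|\rho(x)\|/R_p$. In particular $|a(\pi p)|\le2$. Put $(p,q)\in G_i$ if $|a(\pi q)|\le2$ and $a(\pi p)-a(\pi q)\ge\eps/2$.

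\textbf{Property (S2).} If $\opt=0$, every pair of distinct points lies in some $G_i$, and $\psi=0$ works. Otherwise let $\gamma=\eps\,\opt/(6\sqrt{2j+1})$. Let the smallest ball containing $\{w_q:q\in X\}$ have center $o$ and radius $\sigma$, and set $\psi(X)=\sigma^2/\gamma^2$. Write $g_q=w_q-o$.

Suppose that $X$ has no $\eta$-drop. Each of the conditions
\[\|g_q\|^2\le\sigma^2-\gamma^2,\qquad\qquad\langle g_q,v\rangle\ge\gamma\quad\text{($v$ a fixed unit vector)}\]
confines $w_q$ to a ball of squared radius $\sigma^2-\gamma^2$, centered at $o$ or at $o+\gamma v$. So each holds for fewer than $\eta|X|$ points.

Fix $p\in X$. For each flat $F$ of $\calF_p$, let $V_F$ be spanned by $\rho(F^*+o)$ and the direction space of $F$, so $\dim V_F\le2j+1$. Exclude $p$, the points that satisfy the first condition, and the points that satisfy the second with $\pm v$ in a fixed orthonormal basis of some $V_F$. This excludes at most $6jk\eta|X|$ points.

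Let $q$ be any other point of $X$, and let $F$, of color $i$, satisfy $\dist(q,F)<\theta R_p$. The projection of $g_q$ onto $V_F$ has norm at most $\eps R_p/6$. Let $g^\perp$ be the orthogonal component. Then
\[\|\rho(\pi q+o)+g^\perp\|\le(\theta+\eps/6)R_p,\qquad\sigma\le\|g^\perp\|+\eps R_p/6+\gamma.\]
Since $\rho(\pi q+o)\perp g^\perp$,
\[\|\rho(\pi q+o)\|+\sigma\le\sqrt2(\theta+\eps/6)R_p+\eps R_p/6+\gamma\le(1-\eps/2)R_p.\]
Hence
\[a(\pi p)-a(\pi q)=a(\pi p+o)-a(\pi q+o)\ge1-\frac{\sigma+\|\rho(\pi q+o)\|}{R_p}\ge\eps/2.\]
Also $|a(\pi q)|\le\theta+1\le2$, so $(p,q)\in G_i$.

\textbf{Height.} Consider a matrix whose rows are at most $j+1$ linearly independent differences of input points. Its Gram determinant is a positive integer and its norm is at most $2d\Delta$. So its least singular value is at least $2^{-O(jL)}$.

If $\opt>0$, some flat of $\calF^*$ is within $\opt$ of $j+2$ affinely independent input points. Their difference matrix is within $2\sqrt{j+1}\,\opt$ of a matrix of rank at most $j$. Thus $R_p\ge\opt\ge2^{-O(jL)}$, which bounds the gradients of the $a_{p,i}$. If $\opt=0$, keep the value $a_{p,i}(p)$ and project the gradient of $a_{p,i}$ onto the span of $\{p-q:(p,q)\in G_i\}$, which has dimension at most $j$. The values in (S1) do not change. The new gradient has inner product at most $4$ in absolute value with each spanning vector, so its norm is $2^{O(jL)}$.

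Finally, identify $F^*$ with $\{z_0=1\}$ and let each $E_i$ be the space of all forms. Move the points $\pi q$ slightly into distinct points in general position, keeping the relations and $\psi$.
\end{proof}

\subsection{Rank Reduction and a Uniform Bound}\label{sec:rank}
Let $\ell\in E_i$ and let $v$ be a vector with $\ell(v)\ne0$. To \emph{eliminate} $(\ell,v)$ is to replace each $a_{p,i}$ by $a_{p,i}-a_{p,i}(v)\,\ell/\ell(v)$, and $E_i$ by $\{y\in E_i:y(v)=0\}$. This lowers the rank by one. It is the dual form of adding a point to the simplex of \citet{EV05}.

\begin{lemma}[Rank reduction]\label{lem:rank}
Let $B\ge1$, and suppose that $|a_{p,i}(v)|\le C$ and $|\ell(p)|\le B|\ell(v)|$ for all $p\in T\subseteq S$. After eliminating $(\ell,v)$, some $T'\subseteq T$ with $|T'|\ge|T|/(5BC^2)$ is a system with $2BC$ in place of $C$. The values of the forms on $T'$ change by at most $BC$.
\end{lemma}
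\begin{proof}
Choose $T'$ on which $\ell/\ell(v)$ lies in an interval of length $1/(2C^2)$. Each value changes by at most $BC$, and each difference $a_{p,i}(p)-a_{p,i}(q)$ by at most $1/(2C)$.
\end{proof}

\begin{lemma}[Uniform bound]\label{lem:uniform}
A system of height $h$ has size at most
\[(jk)^{O(\Psi)}\min\big\{(jkhC)^{O(jk)},\ (2^hC)^{O(j)}\big\}.\]
\end{lemma}
\begin{proof}
Let $\eta=1/(12jk)$. For the second bound, cover $\conv(\pm S)$ by $(2^hC)^{O(j)}$ translates of its copy scaled by $1/(4C2^h)$. No pair inside one translate lies in any $G_i$. So by (S2) its points admit $\eta$-drops until fewer than $1/\eta$ remain.

For the first bound, we shrink $S$ until $|S|<1/\eta$. Let $\beta=1/(2C(j+1))$ and $H=2^h+8C(j+1)$. Each elimination below changes values by at most $8C$ and differences by at most $\beta$. After $n$ eliminations in color $i$ we will have $|a_{p,i}(p)|\le3C+n\beta$. Thus, throughout, $\|a_{p,i}\|_S\le H$, and each $(p,q)\in G_i$ has $a_{p,i}(p)-a_{p,i}(q)\in[1/(2C),3C]$ and $|a_{p,i}(q)|\le7C$.

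Call color $i$ \emph{ready} if some $\ell_i\in E_i$ has all ratios $\ell_i(p)/\ell_i(q)$ on $S$ within $\beta/(14C)$ of $1$. If a color of positive rank is not ready, take $\ell\in E_i$ and $v\in S$ with $\|\ell\|_S=|\ell(v)|=1$. By pigeonholing the values of $\ell$, on a $(jhC)^{-O(1)}$ fraction of $S$ either the color is ready or $|\ell|\le\beta/(2H)$. Pass to this subset, and in the second case eliminate $(\ell,v)$, which changes values by at most $\beta/2$.

If all colors of positive rank are ready, take an $\eta$-drop if there is one. Otherwise (S2) gives $v\in S$ and $i$ such that $(p,v)\in G_i$ for a $1/(2k)$ fraction of the points $p$. Keep these points and eliminate $(\ell_i,v)$. This subtracts $a_{p,i}(v)$ from every value of $a_{p,i}$, up to an error of $\beta/2$, so the invariants hold. In total there are at most $k(j+1)$ pigeonholings, $k(j+1)$ eliminations and $\Psi$ drops.
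\end{proof}

\subsection{Covering Pairs by Orthants}\label{sec:orthant}
In Sections~\ref{sec:orthant}--\ref{sec:size}, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $j$ and $k$. The next lemma finds a subset and, for several colors, one point that lies just below the entire subset. The loss in size is bounded by the total precision gained.

\begin{lemma}[Orthant lemma]\label{lem:orthant}
For every sufficiently large square $U=N^2$ there is $\eta(U)>0$ with the following property. Let $X$ be finite and let $x:X\to[0,1)^c$, where $1\le c\le j$. For $i\in A\subseteq[k]$, let $\emptyset\ne I_i\subseteq[c]$, and let $H_i\subseteq X^2$ satisfy $x_s(q)<x_s(p)$ for all $(p,q)\in H_i$ and $s\in I_i$. Suppose that at most $\eta(U)|X|^2$ pairs lie outside $\bigcup_iH_i$. Then there are $u\in[0,U]^A$ with $\max_iu_i=U$ and $X'\subseteq X$ such that
\[\log(|X|/|X'|)\le\min\{|u|-U,\ (c-1)U\}+O(\sqrt U).\]
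Moreover, for each $i$ with $u_i>0$ there is $w_i\in X$ such that $(p,w_i)\in H_i$ and $x_s(p)-x_s(w_i)\le j2^{-u_i}$ for all $p\in X'$ and $s\in I_i$.
\end{lemma}
\begin{proof}
Let $M=2^N$, $\beta=M^{-k-1}$ and $\eta=\eta(U)$. Let $\sigma_i$ be the average of the $x_s$ with $s\in I_i$. For $n\in\{0,\ldots,N\}^A$, partition $X$ into \emph{$n$-cells} according to $(\lfloor M^{n_i}\sigma_i\rfloor)_{i\in A}$. Color $i$ is \emph{dense for $p$ at $n$} if $(p,q)\in H_i$ for at least a $\beta$ fraction of the points $q$ in the $n$-cell of $p$. Also partition $X$ into \emph{boxes} according to $(\lfloor2^Ux_s\rfloor)_{s\in[c]}$.

Call $p$ \emph{good} if its box and all its cells have at least $\eta^{1/4}|X|$ points, and $(p,q)\notin\bigcup_iH_i$ for at most $\eta^{1/2}|X|$ points $q$. For small $\eta$, at least half of the points are good, and these uncovered $q$ form at most a $\beta$ fraction of any cell of a good point $p$. If one box is above another in every coordinate, then all pairs from the lower box to the upper box are uncovered. So by Lemma~\ref{lem:grid} the good points occupy at most $c2^{(c-1)U}$ boxes. For each $n$, a box meets at most $2^k$ of the $n$-cells.

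\textbf{Choosing the precisions.} Write $n^+=(\min\{n_i+1,N\})_{i\in A}$. For each good $p$, start from $n=0$ and repeat the following as long as possible. Find $i$ with $n_i<N$, and $n'\le n^+$ with $n'_i=n_i+1$, such that $i$ is dense for $p$ at $n'$. Increase $n_i$ by one and set $n^{(i)}=n'$.

There are $N^{O(1)}$ possibilities for the final $n$ and the final vectors $n^{(i)}$. Let $Y$ be the set of good points with the most frequent outcome. Put $u=Nn$ and $T=\{i:n_i=N\}$. Some color is dense at $n^+$ for any good point, so $T\ne\emptyset$.

\textbf{Counting cells.} For $0\le t\le N$, let $n[t]$ equal $t$ on $T$ and agree with $n^+$ elsewhere. Each $n[t]$-cell with $t<N$ splits into at most $M^{|T|}$ children, its $n[t+1]$-cells. Call a child \emph{heavy} if it contains more than a $k\beta$ fraction of its parent. At most $kN|X|/M\le|Y|/2$ points ever lie in a child that is not heavy.

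Let $p\in Y$. By the stopping rule, no color outside $T$ is dense for $p$ at $n[t]$. Hence $(p,q)\in\bigcup_{i\in T}H_i$ for all but a $k\beta$ fraction of its $n[t]$-cell. So no heavy child of this cell is above the child of $p$ in every coordinate $\sigma_i$, $i\in T$. By Lemma~\ref{lem:grid}, at most $kM^{|T|-1}$ heavy children of any cell meet $Y$. Therefore half of $Y$ lies in at most
\[\prod_{i\notin T}M^{n_i+1}\cdot\big(kM^{|T|-1}\big)^N=2^{|u|-U+O(N)}\]
of the $n^+$-cells. By the count of boxes, it also lies in $O(2^{(c-1)U})$ of them. Let $X'$ be the largest intersection of $Y$ with an $n^+$-cell.

\textbf{Choosing the points $w_i$.} Treat the colors with $n_i>0$ in turn. Since $n^{(i)}\le n^+$, the set $X'$ lies in a single $n^{(i)}$-cell, in which color $i$ is dense for each $p\in X'$. By averaging, some $w_i$ in that cell has $(p,w_i)\in H_i$ for a $\beta$ fraction of $X'$. Keep only these points, at a cost of $\log(1/\beta)=O(N)$. The differences $x_s(p)-x_s(w_i)$, $s\in I_i$, are positive. Their average is less than $M^{-n_i}=2^{-u_i}$, because $n^{(i)}_i=n_i$. So each is at most $j2^{-u_i}$.
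\end{proof}

\subsection{Budgets and Credits}\label{sec:budget}
We now measure how many scales a color can still distinguish. Let $B,\Lambda\ge2$ be constants, to be fixed in Lemma~\ref{lem:step}.

\begin{definition}[Budget]
Color $i$ has \emph{budget} $h_i>0$ on $S$ if there are a finite spanning set $K\subset\R^{j+1}$ and subspaces $0=E^0\subset E^1\subset\dots\subset E^{\dim E_i}=E_i$ with $\dim E^t=t$, such that
\[\|a_{p,i}\|_K\le1\quad(p\in S),\qquad\qquad\|y\|_S\le2^{\Lambda^th_i}\|y\|_K\quad(y\in E^t).\]
For each $t\ge1$ we fix a \emph{pivot} $y_t\in E^t$ that has norm $1$ and distance $1$ from $E^{t-1}$ in the norm $\|\cdot\|_K$.
\end{definition}

Budgets pass to subsets. Budget $h_i$ implies $\|a_{p,i}\|_S\le2^{\Lambda^{j+1}h_i}$. Conversely, if $|S|>j$ and $\|a_{p,i}\|_S\le2^h$ for all $p$, then $K=2^{-h}S$ gives budget $h$. We can afford to convert in this way only a bounded number of times. The factors $\Lambda^t$ let us lower a budget directly, because they make errors from $E^{t-1}$ negligible in $E^t$.

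A color of positive rank \emph{earns credit} $u\in(0,\log\Lambda]$ on $S'\subseteq S$ if for each of its pivots $y_t$ there is a vector $w_t$ with
\begin{equation}\label{eq:credit}
\begin{gathered}
|a_{p,i}(w_t)|\le2C\ \text{ for all }p\in S',\qquad|f(w_t)|\le2\|f\|_S\ \text{ for all forms }f,\\
\|y_t\|_{S'}\le B\,2^{3j\Lambda^th_i2^{-u}}\,|y_t(w_t)|.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:credit}
If $h_i\ge\log(8BC)$ and color $i$ earns credit $u$ on $S'$, then it has budget $4jh_i2^{-u}$ on $S'$.
\end{lemma}
\begin{proof}
Let $K'$ consist of $K$ and the vectors $w_t/(2C)$. Take $y\in E^t$ with $\|y\|_{K'}\le1$, and write $y=by_t+f$ with $f\in E^{t-1}$. By the choice of $y_t$ we have $|b|\le1$ and $\|f\|_K\le2$. So $\|f\|_S\le2F$, where $F=2^{\Lambda^{t-1}h_i}$. Then $|by_t(w_t)|\le2C+4F\le6CF$, and
\[\|y\|_{S'}\le8BCF\cdot2^{3j\Lambda^th_i2^{-u}}.\]
Both $\log(8BC)$ and $\log F$ are at most $\Lambda^th_i2^{-u}$, and $3j+2\le4j$.
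\end{proof}

A system with budgets $h_i$ is \emph{$\eta$-stable} if the following four conditions hold: $|S|\ge(j+1)/\eta$; there is no $\eta$-drop; no set $T$ with $|T|\ge\eta|S|$ satisfies the hypothesis of Lemma~\ref{lem:rank} for any $i,\ell,v$; and $h_i\ge\log(8BC)$ for every color of positive rank. The third condition has two consequences.
\begin{itemize}
\item[(M)] For each nonzero $\ell\in E_i$, all but $2\eta|S|^2$ pairs $(p,q)\in G_i$ have $|\ell(p)|>B|\ell(q)|$. (Take $v=q$, and note that $\ell$ vanishes on at most $j$ points.)
\item[(P)] For each pivot $y_t$ of color $i$, all but $\eta|S|$ points have $1<|y_t(p)|\le2^{\Lambda^th_i}$. (Take $v\in K$ with $|y_t(v)|=1$.)
\end{itemize}
A \emph{step} consists of a nonempty $S'\subseteq S$ and a vector $u\in[0,\log\Lambda]^k$ such that every color with $u_i>0$ earns credit $u_i$ on $S'$. Its \emph{loss} is $\lambda=\log(|S|/|S'|)$. Put $\alpha=(j-2)/(j-1)$.

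\begin{lemma}[One step]\label{lem:step}
For every $\delta>0$ there are $B$, $\Lambda$, $\eta$ and $U_0\ge1/\delta$, depending only on $j,k,\delta$, such that every $\eta$-stable system has a step with $|u|\ge U_0$ and
\begin{itemize}
\item[(a)] $\lambda\le(1+\delta)|u|-\max_iu_i$.
\end{itemize}
It also has a step with $|u|\ge U_0$ for which one of the following holds:
\begin{itemize}
\item[(b)] $\lambda\le(\alpha+\delta)|u|$;
\item[(c)] $\lambda\le(\alpha+\delta)|u|+U_0/(j-1)$, at least $j$ colors have rank one, and $u_i=U_0$ for every color of rank one.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n_0=k(j+1)+1$, $B_0=n_0^{n_0}$ and $B=2jB_0^2$. Choose $U_0$, $U_1$, $1/\zeta$, $U_2$, $1/\eta$ in this order, each sufficiently large in terms of $j,k,\delta$ and the previous ones, with $U_1$ and $U_2$ squares. Let $\Lambda=2^{U_2}$.

\textbf{Coordinates.} Discard the exceptional points in (P), and list $z_0$ and the pivots of all colors. While the list is linearly dependent, take a linear relation. At each point, its largest term in absolute value is at most $n_0$ times its second largest. Keep a $1/n_0^2$ fraction of the points on which these two terms, in order, come from the same two forms. Delete one of these two forms from the list, never $z_0$.

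This ends with a set $X$ of size $\Omega(|S|)$ and independent forms $z_0,\ldots,z_c$, where $c\le j$. None of them vanishes at a point of $X$. Each pivot $y$ is \emph{attached} to an index $s$ for which $|y/z_s|$ varies on $X$ by a factor of at most $B_0$. Let $I_i$ be the set of indices to which the pivots of color $i$ are attached.

For $s\in[c]$, let $\rho_s$ be one plus the length of the range of $\log|z_s|$ on $X$, and put
\[x_s=\big(\log|z_s|-\min\nolimits_X\log|z_s|\big)/\rho_s\in[0,1).\]
Let $H_i$ consist of the pairs of $G_i\cap X^2$ with $|y(p)|>B|y(q)|$ for every pivot $y$ of color $i$. These pairs have $|z_s(q)|<|z_s(p)|$ for all $s\in I_i$. Hence $H_i$ is empty unless $i\in A:=\{i:E_i\ne0,\ 0\notin I_i\}$. By (S2) and (M), only $O(\eta)|S|^2$ pairs of $X^2$ lie outside $\bigcup_iH_i$. In particular $A\neq\emptyset$ and $c\ge1$.

If a pivot $y_t$ of color $i$ is attached to $s\ge1$, then $\rho_s\le\Lambda^th_i+\log B+1\le2\Lambda^th_i$. So for $p,q\in X$ and $\gamma\ge0$,
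\begin{equation}\label{eq:close}
x_s(p)-x_s(q)\le\gamma\quad\Longrightarrow\quad|y_t(p)|\le B_0\,2^{2\gamma\Lambda^th_i}|y_t(q)|.
\end{equation}
The point $w_i$ from Lemma~\ref{lem:orthant} therefore satisfies \eqref{eq:credit} for all pivots of color $i$. Applying that lemma with $U=U_2$ gives a step with
\[\lambda\le\min\{|u|-U_2,\ (c-1)U_2\}+O(\sqrt{U_2}).\]
This proves (a). If $c\le j-1$, it also proves (b), because $\alpha(|u|-U_2)+(1-\alpha)(j-2)U_2=\alpha|u|$.

\textbf{Ties.} Now let $c=j$. A \emph{tie} is a set of at least $\zeta|X|$ points of $X$ on which some $|z_s/z_{s'}|$, $s\ne s'$, varies by a factor of at most $2jB_0$. If there is a tie, restrict to it and delete one of the two forms, never $z_0$. The argument above applies with $c=j-1$ and with $B$ in place of $B_0$. The additional loss $\log(1/\zeta)$ is negligible compared with $\delta U_2$, so (b) holds. From now on there are no ties.

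Let $b_0,\ldots,b_j$ be the basis dual to $z_0,\ldots,z_j$, so that $f(q)=\sum_sf(b_s)z_s(q)$ for each form $f$. A term of this sum is \emph{leading} if its absolute value exceeds $2j$ times that of every other term. In that case $|f(q)|$ is between $1/2$ and $3/2$ times its absolute value. Since there are no ties, every nonzero form has a leading term at all but $O(\zeta)|X|$ points.

Call $q$ \emph{regular} if each pivot has a leading term at $q$, with the index to which the pivot is attached, and if $|f(b_s)z_s(q)|\le2\|f\|_S$ for all $s$ and all forms $f$. All but $O(\zeta)|X|$ points are regular. For the first condition, a wrong leading index on $\zeta|X|$ points would give a tie. For the second, omit for each $s$ the $O(\zeta)|X|$ points with the largest $|z_s|$, taking enough of them that every nonzero $f$ has a leading term at one of them.

Remove $(p,q)$ from $H_i$ if $q$ is not regular or if $a_{p,i}$ has no leading term at $q$. Then $O(\zeta)|X|^2$ pairs lie outside $\bigcup_iH_i$. Call color $i\in A$ \emph{tight at $p$} if there is $q_p$ with $(p,q_p)\in H_i$ and $x_s(p)-x_s(q_p)\le j2^{-U_0}$ for all $s\in I_i$.

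\textbf{Credit from boxes.} For $J\subseteq[j]$, partition $X$ into \emph{$J$-boxes} according to $(\lfloor2^{U_0}x_s\rfloor)_{s\in J}$. Let $X'$ be a nonempty subset of one $J$-box, where $J\supseteq I_i\setminus\{0\}$. We claim that color $i$ earns credit $U_0$ on $X'$ if it has rank one, or if it is tight at every point of $X'$.

For rank one, let $w_1\in X'$ minimize $|y_1|$. Then $|a_{p,i}(w_1)|\le|a_{p,i}(p)|\le C$. The last condition of \eqref{eq:credit} follows from \eqref{eq:close}, or holds trivially if $y_1$ is attached to $0$. In the tight case, let $y_t$ be attached to $s$. Let $q$ minimize $|z_s|$ among the points $q_p$, $p\in X'$, and put $w_t=z_s(q)b_s$. Then
\[|a_{p,i}(w_t)|\le|a_{p,i}(b_s)z_s(q_p)|\le2|a_{p,i}(q_p)|\le2C.\]
Regularity gives the second condition of \eqref{eq:credit}, and also $|y_t(q)|\le\frac32|y_t(w_t)|$. Since $x_s(p)-x_s(q)\le(j+1)2^{-U_0}$ on $X'$, the third condition follows from \eqref{eq:close}.

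\textbf{Counting boxes.} Call $J$ \emph{blocking} if only $O(\zeta)|X|^2$ pairs have $x_s(q)>x_s(p)$ for all $s\in J$. The set $[j]$ is blocking, since no such pair lies in any $H_i$. Let $J_0\subseteq[j]$ be the set of nonzero indices to which pivots of rank-one colors are attached.

For $s\in[j]\setminus J_0$, the set $[j]\setminus\{s\}$ is also blocking. To see this, let $x_{s'}(q)>x_{s'}(p)$ for all $s'\ne s$. Such a pair lies in no $H_i$ of rank one. For a color of rank at least two, fix a nonzero $\ell\in E_i$ with $\ell(b_s)=0$. If $\ell$ has a leading term at $q$, then $|\ell(p)|\le2(j+1)|\ell(q)|\le B|\ell(q)|$. By (M), only $O(\zeta)|X|^2$ such pairs lie in $G_i$.

For each of these blocking sets $J$, discard the $J$-boxes with fewer than $\zeta^{1/3}|X|$ points. At least half of $X$ remains. By Lemma~\ref{lem:grid}, the remaining points occupy at most $j2^{(|J|-1)U_0}$ of the $J$-boxes. We take the first of the following cases that applies.

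\textbf{Case 1: at least $j$ colors have rank one.} Take the largest $[j]$-box. Every rank-one color earns $U_0$. The loss is at most $(j-1)U_0+O(1)=\alpha jU_0+U_0/(j-1)+O(1)$, so (c) holds.

\textbf{Case 2: half of the remaining points have fewer than $j$ tight colors.} Apply Lemma~\ref{lem:orthant} to these points with $U=U_1$. A color with $u_i\ge U_0$ is tight at each point of the resulting set, so $|u|\le(j-1)U_1+kU_0$. Hence
\[\lambda\le|u|-U_1+O(\sqrt{U_1})\le\alpha|u|+O(U_0+\sqrt{U_1}),\]
and (b) holds because $|u|\ge U_1$.

\textbf{Case 3: otherwise.} Now some $j$ colors are tight at every point of a set of $\Omega(|S|)$ remaining points, and $m:=|J_0|\le j-1$. Let $\Ent(J)$ be the entropy of the $J$-box of a uniformly random point of this set. By submodularity,
\[(j-m-1)\Ent([j])+\Ent(J_0)\le\sum_{s\in[j]\setminus J_0}\Ent([j]\setminus\{s\})\le(j-m)(j-2)U_0+O(1).\]
We have $(j-m)(j-2)=(j-m-1)\alpha j+\alpha m$. So either $\Ent([j])\le\alpha jU_0+O(1)$, or $m\ge1$ and $\Ent(J_0)\le\alpha mU_0+O(1)$. Restrict the set to its most likely $[j]$-box or $J_0$-box, respectively; the most likely $J$-box has probability at least $2^{-\Ent(J)}$. In the first case the $j$ tight colors earn $U_0$ each. In the second case $m$ rank-one colors do. Either way (b) holds.
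\end{proof}

\subsection{The Size of the Coreset}\label{sec:size}
\begin{lemma}[System size]\label{lem:size}
For every $\delta>0$, a system of height $h$ has size $O_{j,k,C,\Psi,\delta}(h^{e(j,k)+\delta})$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small. Take the constants of Lemma~\ref{lem:step}, and write $O_*(\cdot)$ for bounds that may also depend on $\delta$, $\Psi$ and the initial $C$. Start with all budgets equal to $h$, and shrink $S$ as follows until $|S|<(j+1)/\eta$.

If the system is not $\eta$-stable, take an $\eta$-drop or apply Lemma~\ref{lem:rank} to a set of size at least $\eta|S|$. This is also possible when $h_i<\log(8BC)$: use $T=S$, $\ell=y_1$, a vector $v\in K$ with $|y_1(v)|=1$, and $(8BC)^\Lambda$ in place of $B$. After a rank reduction in color $i$, convert its budget to a bound on the forms and back, which gives a budget of $O_*(h_i+1)$ that we take to be at least $1$. There are at most $\Psi+k(j+1)$ of these operations. So $C$ stays $O_*(1)$, and their total loss is $O_*(1)$.

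If the system is $\eta$-stable, take a step from Lemma~\ref{lem:step} and update the budgets by Lemma~\ref{lem:credit}. Budgets never fall below $1/\Lambda$, so each conversion raises $\log h_i$ by $O_*(1)$. If there are $n$ steps in all, each color therefore earns a total credit of at most
\[W=\log h+n\log(4j)+O_*(1).\]
Each step has $|u|\ge1/\delta$, so $n\le\delta kW$. Hence $W\le(1+O(\delta))\log h+O_*(1)$.

If $k\le j$, always use a step of type (a). Since $\max_iu_i\ge u_1$, the steps lose at most $(k-1+k\delta)W$ in total.

If $k>j$, always use a step of type (b) or (c). Number the steps of type (c). Ranks never increase, so those at which a given color has rank one are consecutive in this numbering. The color earns $U_0$ at each of them, so there are at most $n_1=\lfloor W/U_0\rfloor$. If there were more than $\kappa n_1$ steps of type (c), then those numbered $1,n_1+1,\ldots,\kappa n_1+1$ would have disjoint sets of rank-one colors. This would require $(\kappa+1)j>k$ colors. So the steps lose at most
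\[(\alpha+\delta)kW+\frac{\kappa W}{j-1}=\big(e(j,k)+k\delta\big)W.\]
In both cases the initial size satisfies $\log|S|\le(e(j,k)+O(\delta))\log h+O_*(1)$. Rescaling $\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:comatching} and~\ref{lem:system} with $\eps/10$ in place of $\eps$. The distortion is at most $\sqrt2+\eps$. Lemma~\ref{lem:size} gives $\tau=O_{j,k,\eps,\delta}(L^{e(j,k)+\delta/2})$, which yields the first bound. Lemma~\ref{lem:uniform}, whose constants are absolute, gives $\tau\le(jL)^{O_\eps(jk)}$: use its first estimate if $k\le jL$ and its second estimate otherwise. This yields the second bound.
\end{proof}

\section{LOWER BOUNDS}
Call $Q\subset\R^j$ \emph{$(k,\beta)$-isolated} if each $p\in Q$ has $k$ affine functions $a_{p,i}$ with $a_{p,i}(p)\ne0$ such that $\min_i|a_{p,i}(q)/a_{p,i}(p)|\le\beta$ for all $q\in Q\setminus\{p\}$. The set has \emph{$b$ bits} if its coordinates are integer multiples of $2^{-b}$ of absolute value at most $2^b$. In this section $\beta\le1/8$ is a power of two, and constants may depend on $j,k,\beta$. The first construction uses exponentially spaced coordinates, in the spirit of \citet{HP04}.

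\begin{lemma}\label{lem:block}
Let $Q$ be $(k',\beta)$-isolated with $O(b)$ bits, and let $1\le m\le j$. There is a $(k'+m,\beta)$-isolated set with $O(b)$ bits and $\Omega(b^{m-1}|Q|)$ points.
\end{lemma}
\begin{proof}
Scale and translate $Q$ into $[1,2]^j$. For each nonnegative integer vector $\nu$ of length $m$ with $|\nu|=b$, take a copy of $Q$ in which coordinate $i\le m$ is multiplied by $(\beta/2)^{\nu_i}$. Points in the copy of $p$ are handled by the $k'$ old functions, rescaled. A point $q$ in another copy has $\nu_i(q)>\nu_i(p)$ for some $i$. Its $i$-th coordinate is then at most $\beta$ times that of $p$.
\end{proof}

In the second construction, a color uses some of its scales, pauses, and uses the others later. Before the pause it needs two coordinates.

\begin{lemma}\label{lem:split}
Let $1\le r\le j-2$, $g=\lfloor(j-r)/2\rfloor$ and $m=1+\lceil r/g\rceil$. There is a $(j+r,8\beta)$-isolated set with $O(b)$ bits and $\Omega(b^{j+r-2+1/m})$ points.
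\end{lemma}
\begin{proof}
Let $n=\lceil b^{1/m}\rceil$. There are $2m-1$ time slots, and each of the $j+r$ colors is active in $m$ of them:
\begin{itemize}
\item $j-2g\ge r$ \emph{early} colors are active in slots $1,\ldots,m$;
\item $2g$ \emph{late} colors, two in each of $g$ \emph{lanes}, are active in slots $m,\ldots,2m-1$;
\item $r$ \emph{split} colors are assigned distinct pairs consisting of a lane and a slot in $[m-1]$. Split color $i$ is active in its slot $\tau_i$ and in slots $m+1,\ldots,2m-1$.
\end{itemize}
A point is specified by a digit in $\{0,\ldots,n-1\}$ for each color and each of its active slots, such that the digits of each slot sum to $n-1$. There are $\Omega(n^{(j+r)m-(2m-1)})$ specifications, as required.

\textbf{Coordinates.} The \emph{code} of a digit string is $\beta^N$, where $N$ is its value in base $n$, with the earliest slot most significant. Let $\omega=\beta^{2n^{m-1}+1}$, and let $X_i$ be the code of early color $i$. For $i\le r$, let $X_i^*$ be the same code with the digits after slot $\tau_i$ set to zero. Let $Z_i$ be the code of the last $m-1$ digits of split color $i$, and let $Y_i=\omega^\nu$, where $\nu$ is its first digit. Put $W_i=X_i(1+Z_i)$ for $i\le r$, and $W_i=X_i$ for the other early colors.

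In each lane, let $A_m,A_m'$ be the codes of its late colors. For $\tau=m-1,\ldots,1$, if split color $i$ is assigned to this lane and slot $\tau$, put
\begin{equation}\label{eq:lane}
A_\tau=Y_i(1+\omega A_{\tau+1}),\qquad A'_\tau=Y_i(W_i/X_i^*+\omega A'_{\tau+1}).
\end{equation}
Otherwise put $(A_\tau,A'_\tau)=(A_{\tau+1},A'_{\tau+1})$. All these numbers lie in $(0,3]$. The $j$ coordinates of the point are the $W_i$ and the pairs $(A_1,A'_1)$ of the lanes. They have $O(n^m)=O(b)$ bits.

\textbf{Functions.} Fix $p$. Solve \eqref{eq:lane} for $A_{\tau+1}$ and $A'_{\tau+1}$, with $Y_i$ and $X_i^*$ frozen at their values for $p$. This gives affine functions $\hat A_\tau,\hat A'_\tau$ of the coordinates. They equal $A_\tau,A'_\tau$ at every point that agrees with $p$ in all slots before $\tau$. Early color $i$ uses the function $W_i$. The late colors of a lane use $\hat A_m$ and $\hat A'_m$. Split color $i$ uses
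\[f=\hat A'_{\tau_i}-c\hat A_{\tau_i}\quad\text{in its lane},\qquad c=X_i(p)/X_i^*(p)\le1.\]
Put $F=Y_i(p)\,c\,Z_i(p)$, and note that $\omega\le\beta cZ_i(p)$. If $q$ agrees with $p$ in slots $1,\ldots,m$, then
\begin{equation}\label{eq:f}
|f(q)-Y_i(p)\,c\,Z_i(q)|\le3\omega Y_i(p)\le3\beta F.
\end{equation}
In particular $f(p)\ge F/2$.

Now let $q$ have a different specification from $p$. In the first slot where they differ, some color has a larger digit in $q$ than in $p$. If this color is early or late, its function at $q$ is positive and at most $2\beta$ times its value at $p$. If it is split color $i$ and the slot is $\tau_i$, then $|f(q)|\le3Y_i(q)\le3\omega Y_i(p)\le3\beta F$. If it is split color $i$ and the slot is after $m$, then $Z_i(q)\le\beta Z_i(p)$, and \eqref{eq:f} gives $|f(q)|\le4\beta F$. So the points are distinct and the set is $(j+r,8\beta)$-isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
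(i) We use the standard example for farthest-point queries; see \citet{AS15}. Choose $\gamma>0$ with $\xi^2(1+\gamma)<2$. By Hoeffding's inequality, there is a set $P$ of $\lfloor2^{\Omega(\gamma^2d)}\rfloor$ sign vectors with pairwise inner products at most $\gamma d$. For $p\in P$, take $k$ copies of a $j$-flat through $-p$ that is orthogonal to $p$. Its distance from $p$ is $2\sqrt d$, and its distance from any other point is at most $\sqrt{2(1+\gamma)d}$. So every $\xi$-coreset contains $p$.

(ii) If $k>j$ and $1\le r\le j-2$, start from Lemma~\ref{lem:split} and apply Lemma~\ref{lem:block} $\kappa-1$ times with $m=j$. Otherwise start from one point and apply Lemma~\ref{lem:block} $\lceil k/j\rceil$ times, with values of $m$ that sum to $k$. For small $\beta$ this gives a $(k,1/(4\xi))$-isolated set with $O(b)$ bits and $\Omega(b^{e^-(j,k)})$ points. We may assume that $\Delta$ is large. With a suitable $b=\Theta(\log\Delta)$, scale the set into $\{-\Delta,\ldots,\Delta\}^j$ and pad it with zero coordinates.

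Given $p$, normalize $a_{p,i}(p)=1$ and take the flats $\{(x,\gamma a_{p,i}(x),0,\ldots,0):x\in\R^j\}$. For small $\gamma>0$, the point $p$ is at distance at least $\gamma/2$ from all of them, and every other point is within $\gamma/(4\xi)$ of one of them. So every $\xi$-coreset contains $p$.
\end{proof}

The matching rows of Table~\ref{tab} follow by substitution. For the last row, in the notation of Lemma~\ref{lem:split} we have $r>(m-2)g$ and $j-1\le r+2g$. So $r/(j-1)>(m-2)/m$, and
\[e(j,k)-e^-(j,k)=1-\frac r{j-1}-\frac1m<\frac1m\le\frac12.\]

\section{APPLICATIONS}
Theorem~\ref{thm:main} carries over to robust losses of the distance and to sums of squared distances.

\begin{corollary}[Power-bounded losses]
Let $\Phi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\Phi(bx)\le b^z\Phi(x)$ for all $b\ge1$. The coreset $D$ of Theorem~\ref{thm:main} satisfies, for every query $\calF$,
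\[\max_{p\in P}\Phi(\dist(p,\calF))\le(\sqrt2+\eps)^z\max_{p\in D}\Phi(\dist(p,\calF)).\]
\end{corollary}
\begin{proof}
Apply $\Phi$ to both sides of $\cost(P,\calF)\le(\sqrt2+\eps)\cost(D,\calF)$.
\end{proof}

The Cauchy, Welsch, Huber, Geman-McClure, Tukey, $L_1-L_2$ and Fair losses are concave functions of $x^2$ that vanish at $0$. So they satisfy the hypothesis with $z=2$, and one coreset has distortion $2+O(\eps)$ for all of them.

\begin{corollary}[Total sensitivity]
For $n\ge2$ points $P\subseteq\{-\Delta,\ldots,\Delta\}^d$, with suprema taken over queries of positive cost,
\[\sum_{p\in P}\ \sup_{\calF}\frac{\dist(p,\calF)^2}{\sum_{q\in P}\dist(q,\calF)^2}=O_{j,k,\delta}\big(L^{e(j,k)+\delta}\log n\big).\]
\end{corollary}
\begin{proof}
We use the peeling argument of \citet{VX12a}. Repeatedly remove a nonempty $2$-coreset from the remaining points. If $p$ is removed in round $t$, then each of the first $t$ coresets has a point at distance at least $\dist(p,\calF)/2$ from $\calF$. So the term of $p$ is at most $4/t$, and we sum over at most $n$ rounds.
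\end{proof}

This is the quantity that governs the size of the $L_2$ coresets obtained by sensitivity sampling \citep{FSS20}. The additional logarithm separates sums from maxima, and our optimality claims concern only the $L_\infty$ objective.

\section{CONCLUSIONS AND FUTURE WORK}
We have shown that $\sqrt2$ is the distortion threshold for small $L_\infty$ coresets in integer projective clustering. We have also determined the exponent of $\log\Delta$, except when $k>j$ and $1\le k\bmod j\le j-3$. The smallest open case is $(j,k)=(4,5)$, where the exponent lies between $7/2$ and $11/3$. In our construction each split color needs two coordinates of its own, whereas our upper bound allows such colors to share one. We suspect that the upper bound can be improved at this point. It also remains to remove the $\delta$ from the exponent and to construct coresets of this size efficiently.

\end{document}
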